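# A short proof of screening consistency for multi-population trace pursuit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Forward trace pursuit screens predictors without a regression model. For data from several normal populations, Huo, Wen, and Yu (2018) showed that the set chosen along its path by a modified BIC contains every active predictor with probability tending to one, even in exponentially growing dimension. We give a short, self-contained proof of this theorem. It rests on a projection formula for the trace and a lower tail bound for a single trace increment. No covariance matrix or residual variance has to be estimated consistently, and the eigenvalue and sparsity assumptions of the original statement are not used.

**KEYWORDS** Trace pursuit; screening consistency; sliced inverse regression; multi-population data

## 1. Introduction

When the number of predictors $p$ is far above the sample size $n$, a regression analysis usually begins by discarding most of them. A screening rule for this purpose should keep every relevant predictor, preferably without assuming a form for the regression. Consider a response $Y$, a predictor $\mathbf X=(X_1,\ldots,X_p)^{\mathrm T}$ and a population label $W\in\{1,\ldots,K\}$. The target is the active set, the smallest $\mathcal A\subseteq\{1,\ldots,p\}$ with

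$$Y\perp\!\!\!\perp \mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},W).$$

For linear models, Wang (2009) proved that forward regression, combined with the BIC of Chen and Chen (2008), retains the active set with probability tending to one. Jiang and Liu (2014) studied stepwise selection based on sliced inverse regression (SIR; Li 1991). Yu, Dong, and Zhu (2016) introduced forward trace pursuit (FTP), which greedily increases the trace of the SIR kernel matrix, and established its screening consistency for one population. Huo, Wen, and Yu (2018) extended the method to several populations. Their Theorem 3.4, the guarantee for diverging $p$, is the subject of this article.

The published proof bounds the estimation errors of residual variances and of variances of sliced means. For these bounds it draws on Lemmas 6 and 7 of Yu et al. (2016) and the proof of Lemma 3 of Jiang and Liu (2014). It then refers to the proofs of Theorem 5.1 of Yu et al. (2016) and Theorem 2 of Wang (2009). We know of no other proof.

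Our observation is that this estimation theory can be skipped. A greedy search only needs a sample increment to be at least a fixed fraction of its population value. That follows from one triangle inequality, applied to a standard normal vector. The remaining steps, which count greedy iterations against a bounded objective and compare consecutive BIC values, are those of Wang (2009), and we give them in full.

Section 2 expresses the SIR trace through projections. Section 3 states the tail bound and the theorem, and Section 4 discusses them. All proofs are in the Appendix.

## 2. The SIR trace for a single population

Let $(\mathbf X,Y)$ be defined on any probability space, with $\mathbf X$ square integrable. Split the range of $Y$ into at most $H$ slices $s_h$. For an index set $\mathcal F$, put $\boldsymbol\Sigma_{\mathcal F}=\mathrm{Var}(\mathbf X_{\mathcal F})$ and $\mathbf U_{\mathcal F,h}=\mathrm E(\mathbf X_{\mathcal F}\mid Y\in s_h)-\mathrm E\mathbf X_{\mathcal F}$. The SIR trace is

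$$t(\mathcal F)=\mathrm{tr}\Big\{\boldsymbol\Sigma_{\mathcal F}^{-1/2}\Big(\sum_h\Pr(Y\in s_h)\,\mathbf U_{\mathcal F,h}\mathbf U_{\mathcal F,h}^{\mathrm T}\Big)\boldsymbol\Sigma_{\mathcal F}^{-1/2}\Big\},\qquad t(\varnothing)=0. \tag{1}$$

Slices of probability zero are omitted, and singular matrices are inverted in the Moore–Penrose sense.

In the space $L^2$, let $P_{\mathcal F}$ be the orthogonal projection onto $\mathrm{Span}\{1,X_i:i\in\mathcal F\}$. Let $Q$ be the orthogonal projection onto the span of the slice indicators, that is, conditional expectation given the slice.

**Proposition 2.1:** *We have $0\le t(\mathcal F)\le H$. For $j\notin\mathcal F$ and $u=X_j-P_{\mathcal F}X_j$,*

$$t(\mathcal F\cup j)-t(\mathcal F)=\frac{\|Qu\|^2}{\|u\|^2}\in[0,1], \tag{2}$$

*where the ratio is read as $0$ if $u=0$.*

Formula (2) is the projection form of the trace difference in Yu et al. (2016) and in Theorem 3.1 of Huo et al. (2018). The underlying view of SIR in terms of correlations is well known; see Chen and Li (1998).

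The sample trace $\hat t(\mathcal F)$ from $N$ observations is (1) on the probability space $\{1,\ldots,N\}$ with equal weights. Proposition 2.1 therefore also covers $\hat t$, with ordinary projections in $\mathbb R^N$.

## 3. Trace pursuit screening for multiple groups

### 3.1. The trace increments

Our probabilistic tool concerns one group, one set and one added predictor.

**Proposition 3.1:** *For each $\epsilon\in(0,1)$ there is a constant $c>0$, depending only on $\epsilon$, with the following property. Let $\mathbf X$ be multivariate normal, and let $\hat t$ be computed from $N$ independent copies of $(\mathbf X,Y)$. Fix $\mathcal F$ and $j\notin\mathcal F$, and write $\Delta=t(\mathcal F\cup j)-t(\mathcal F)$ and $\hat\Delta=\hat t(\mathcal F\cup j)-\hat t(\mathcal F)$. Then*

$$\Pr(\hat\Delta<\Delta/32)\le 2^{|\mathcal F|+2}\exp(-cN\Delta^{1+\epsilon}).$$

We now adopt the setting of Huo et al. (2018). Group $w$ has probability $p_w$ and $H_w$ nonrandom slices, and $H=H_1+\cdots+H_K$. The numbers $K$ and $H$ are fixed, while $p$, $\mathcal A$ and the distributions may change with $n$.

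Given the group sizes $n_1,\ldots,n_K$, which sum to $n$, the data in group $w$ are $n_w$ independent draws from the law of $(\mathbf X,Y)$ given $W=w$. As in the original proof, $\hat p_w=n_w/n$ satisfies $\hat p_w-p_w=O_p(n^{-1/2})$. This is automatic when $W$ is sampled along with $(\mathbf X,Y)$.

Write $t_w$ and $\hat t_w$ for the population and sample traces within group $w$. The multi-population kernel matrices $\mathbf M_{\mathcal F}$ and $\hat{\mathbf M}_{\mathcal F}$ are weighted averages of the within-group kernels, so that

$$\mathrm{tr}(\mathbf M_{\mathcal F})=\sum_{w=1}^Kp_w\,t_w(\mathcal F),\qquad \mathrm{tr}(\hat{\mathbf M}_{\mathcal F})=\sum_{w=1}^K\hat p_w\,\hat t_w(\mathcal F)\in[0,H]. \tag{3}$$

### 3.2. The screening procedure

FTP starts at $\mathcal F_0=\varnothing$. For $k=1,\ldots,\min(n,p)$, it forms $\mathcal F_k$ by adding to $\mathcal F_{k-1}$ an index $j\notin\mathcal F_{k-1}$ that maximises $\mathrm{tr}(\hat{\mathbf M}_{\mathcal F_{k-1}\cup j})$. It returns $\mathcal F_{\hat m}$, where $\hat m\ge1$ minimises

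$$\mathrm{BIC}(\mathcal F_k)=-\log\mathrm{tr}(\hat{\mathbf M}_{\mathcal F_k})+k(\log n+2\log p)/n.$$

Ties may be broken in any way. We use two conditions.

**Condition 3.1:** *There are constants $\alpha>0$ and $0<\theta<1/2$ such that, whenever $\mathcal A\not\subseteq\mathcal F$,*

$$\max_{j\notin\mathcal F}\{\mathrm{tr}(\mathbf M_{\mathcal F\cup j})-\mathrm{tr}(\mathbf M_{\mathcal F})\}\ge\alpha n^{-\theta}.$$

**Condition 3.2:** *Within each group, $\mathbf X$ is multivariate normal. Moreover, $\log p\le\alpha_1n^{\theta_1}$ for constants $\alpha_1>0$ and $\theta_1\ge0$ with $2\theta+\theta_1<1$.*

**Theorem 3.1:** *Under Conditions 3.1 and 3.2,*

$$\Pr(\mathcal A\subseteq\mathcal F_{\hat m})\to1\quad\text{as }n\to\infty.$$

*Also, with probability tending to one, the path covers $\mathcal A$ within $64KHn^\theta/\alpha$ steps.*

This contains Theorem 3.4 of Huo et al. (2018). Condition 3.1 is their signal condition. (They print the maximum over $\mathcal F^c\cup\mathcal A$, which is equivalent. The version with $\mathcal F^c\cap\mathcal A$, used in their Appendix, implies ours.)

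Besides normality and the bound on $\log p$, they assume that the covariance eigenvalues are bounded away from zero and infinity, and that $|\mathcal A|\le\alpha_1n^{\theta_2}$ with $2\theta+\theta_1+\theta_2<1$. Since they let $p\to\infty$, we have $\theta_1>0$. Also $\theta_2\ge0$, unless $\mathcal A$ is eventually empty and there is nothing to prove. Their assumptions therefore imply Condition 3.2.

## 4. Conclusion and discussion

The simplification comes from bounding each increment from below, relative to its own size. The original argument works with additive errors of order $|\mathcal F|\sqrt{\log p/n}$. In ours, the whole effect of fitting the regression on $\mathbf X_{\mathcal F}$ is one chi-square variable with at most $|\mathcal F|+1$ degrees of freedom, whatever the covariance matrix. The exponent condition then has a direct explanation. Only sets of size $O(n^\theta)$ matter, the logarithm of their number is $O(n^{\theta+\theta_1})$, and this must be small compared with the signal $n^{1-\theta}$.

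No lower bound on the group or slice probabilities is needed. Eigenvalue bounds may still help in verifying Condition 3.1 for a particular model, but they play no part once it holds. Like the original theorem, ours concerns SIR with normal predictors.

## Appendix

**Proof of Proposition 2.1:** By (1), $t(\mathcal F)=\sum_k\|QZ_k\|^2$, where the $Z_k$ are the coordinates of $\boldsymbol\Sigma_{\mathcal F}^{-1/2}(\mathbf X_{\mathcal F}-\mathrm E\mathbf X_{\mathcal F})$ in an orthonormal eigenbasis of $\boldsymbol\Sigma_{\mathcal F}$. The nonzero $Z_k$ and the constant $1$ form an orthonormal basis of the range of $P_{\mathcal F}$. Since $Q1=1$,

$$0\le t(\mathcal F)=\mathrm{tr}(QP_{\mathcal F})-1\le\mathrm{tr}(Q)\le H.$$

The difference $P_{\mathcal F\cup j}-P_{\mathcal F}$ is the projection onto $\mathrm{Span}(u)$, which gives (2). ■

**Proof of Proposition 3.1:** We may assume $\Delta>0$. Let $\gamma=u/\|u\|$ be the standardised population residual in (2), and let $g=Q\gamma$. Then

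$$\mathrm E(\gamma g)=\mathrm Eg^2=\Delta\le1.$$

By normality, $\gamma$ is $N(0,1)$ and independent of $\mathbf X_{\mathcal F}$. (Splitting off such a residual is a standard device for normal designs; see, for example, Wainwright 2009.)

Let $\boldsymbol\gamma,\mathbf g\in\mathbb R^N$ list the values of $\gamma$ and $g$ on the sample, and let $\mathbf P,\mathbf Q$ be the sample versions of $P_{\mathcal F},Q$. From here on, norms are Euclidean. The sample residual of $X_j$ is a positive multiple of $\boldsymbol\gamma-\mathbf P\boldsymbol\gamma$. Since projections are contractions, (2) gives

$$\hat\Delta^{1/2}\|\boldsymbol\gamma\|\ \ge\ \hat\Delta^{1/2}\|\boldsymbol\gamma-\mathbf P\boldsymbol\gamma\|\ =\ \|\mathbf Q(\boldsymbol\gamma-\mathbf P\boldsymbol\gamma)\|\ \ge\ \|\mathbf Q\boldsymbol\gamma\|-\|\mathbf P\boldsymbol\gamma\|.$$

Hence $\hat\Delta\ge\Delta/32$ whenever

$$\|\boldsymbol\gamma\|^2\le4N,\qquad\|\mathbf P\boldsymbol\gamma\|^2\le N\Delta/8,\qquad\|\mathbf Q\boldsymbol\gamma\|^2\ge N\Delta/2. \tag{A1}$$

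The first squared norm is $\chi^2_N$. As $\mathbf P$ is independent of $\boldsymbol\gamma$, the second is $\chi^2_d$ given $\mathbf P$, with $d\le|\mathcal F|+1$. Markov's inequality gives $\Pr(\chi_d^2>x)\le2^{d/2}e^{-x/4}$. The first two inequalities in (A1) thus fail with probabilities at most

$$e^{-N/2}\quad\text{and}\quad2^{(|\mathcal F|+1)/2}e^{-N\Delta/32}. \tag{A2}$$

For the third, expand $\|\mathbf Q\boldsymbol\gamma-\mathbf g\|^2\ge0$ and use $\mathbf Q\mathbf g=\mathbf g$. This yields $\|\mathbf Q\boldsymbol\gamma\|^2\ge\sum_{i=1}^N\xi_i$, where the $\xi_i$ are independent copies of $\xi=2\gamma g-g^2$ and $\mathrm E\xi=\Delta$. We apply Chernoff's method to this sum.

Put $S=\gamma^2+g^2$, so that $|\xi|\le2S$ and $\xi^2\le5g^2S$. Convexity and the conditional Jensen inequality give $\mathrm Ee^{S/8}\le\mathrm Ee^{\gamma^2/4}=\sqrt2$. For $0<\lambda\le\epsilon/32$, Hölder's inequality gives

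$$\mathrm E(\xi^2e^{\lambda|\xi|})\le5\,\mathrm E(g^2Se^{\epsilon S/16})\le5(\mathrm Eg^2)^{1-\epsilon}\{\mathrm E(g^2S^{1/\epsilon}e^{S/16})\}^{\epsilon}\le C\Delta^{1-\epsilon}.$$

Here $C$ depends only on $\epsilon$, because $g^2S^{1/\epsilon}\le S^{1+1/\epsilon}$ is at most a constant multiple of $e^{S/16}$.

Take $\lambda=b\Delta^\epsilon$ with $b=\min\{\epsilon/32,1/(4C)\}$. From $e^{-x}\le1-x+x^2e^{|x|}$ we obtain

$$\mathrm Ee^{-\lambda\xi}\le1-\lambda\Delta+C\lambda^2\Delta^{1-\epsilon}\le e^{-3\lambda\Delta/4},$$

and so

$$\Pr\Big(\sum_{i=1}^N\xi_i<N\Delta/2\Big)\le e^{-N\lambda\Delta/4}=\exp(-bN\Delta^{1+\epsilon}/4). \tag{A3}$$

Since $\Delta\le1$, adding the three bounds in (A2) and (A3) proves the proposition with $c=b/4$. ■

**Proof of Theorem 3.1:** Assume $\mathcal A\ne\varnothing$, as otherwise the claim is trivial. Put $\delta=\alpha n^{-\theta}/K$ and $m=\lfloor64H/\delta\rfloor$, and fix $\epsilon\in(0,1)$ with $(2+\epsilon)\theta+\theta_1<1$. Since $\theta<1/2$, we have $\max_w|\hat p_w-p_w|\le\delta/2$ with probability tending to one. We condition on any group sizes with this property.

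Let $\mathcal F$ be a set with $\mathcal A\not\subseteq\mathcal F$. By Condition 3.1 and (3), there are a nonrandom index $j\notin\mathcal F$ and a nonrandom group $w$ such that $\Delta=t_w(\mathcal F\cup j)-t_w(\mathcal F)$ satisfies $p_w\Delta\ge\delta$. Both factors are at most $1$, so both are at least $\delta$. It follows that $\hat p_w\ge p_w/2$, and hence

$$\hat p_w\Delta\ge\delta/2,\qquad n_w\Delta^{1+\epsilon}\ge n\delta^{1+\epsilon}/2.$$

The sample increments of the other groups are nonnegative by (2). Proposition 3.1, applied to group $w$, therefore shows that

$$\max_{j\notin\mathcal F}\{\mathrm{tr}(\hat{\mathbf M}_{\mathcal F\cup j})-\mathrm{tr}(\hat{\mathbf M}_{\mathcal F})\}\ge\delta/64, \tag{A4}$$

except with probability at most $2^{|\mathcal F|+2}\exp(-cn\delta^{1+\epsilon}/2)$.

There are at most $(p+1)^m$ sets of size at most $m$. So (A4) holds simultaneously for all $\mathcal F\not\supseteq\mathcal A$ with $|\mathcal F|\le m$, except with probability at most

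$$4(2p+2)^m\exp(-cn\delta^{1+\epsilon}/2)=\exp\{O(n^{\theta+\theta_1})-c'n^{1-(1+\epsilon)\theta}\}\to0,$$

where $c'>0$ is a constant. This bound does not depend on the group sizes. We work on the event where all these inequalities hold, with $n$ large enough that $m<n$.

If $k\le m$ and $\mathcal A\not\subseteq\mathcal F_k$, the next step of FTP exists and raises the trace by at least $\delta/64$. By (3), there cannot be $m+1$ such steps, because $(m+1)\delta/64>H$. Hence there is a first index $k_0\le m$ with $\mathcal A\subseteq\mathcal F_{k_0}$. This is the second claim of the theorem.

For $1\le k<k_0$, the traces at $\mathcal F_k$ and $\mathcal F_{k+1}$ lie in $(0,H]$ and increase by at least $\delta/64$. Using $\log(y/x)\ge(y-x)/y$, we get

$$\mathrm{BIC}(\mathcal F_k)-\mathrm{BIC}(\mathcal F_{k+1})\ge\frac{\delta}{64H}-\frac{\log n+2\log p}{n}.$$

The right side is positive for large $n$, since $\theta+\theta_1<1$. No $k<k_0$ can then minimise the BIC. Thus $\hat m\ge k_0$, and $\mathcal A\subseteq\mathcal F_{k_0}\subseteq\mathcal F_{\hat m}$. ■
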